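\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bP}{{\bf P}}
\newcommand{\sG}{\mathsf G}
\newcommand{\sg}{\mathsf g}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{L\'evy flights of the energy in a driven random matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Schr\"odinger evolution generated by $\bH_0+\sum_a\gamma_a(t)\bP_a$. Here $\bH_0$ is an $N\times N$ matrix with a regular density of states, the $\bP_a$ are independent GOE (or suitable Wigner) matrices, and $\gamma$ is a deterministic protocol of amplitude $\epsilon$. For weak drives with little power at high frequency, we prove an explicit formula for the overlap of the states that two protocols produce from one eigenvector. For protocols of any fixed shape on the time scale $\epsilon^{-2}$, it holds throughout $N^{-1/2}\ln N\ll\epsilon\ll1$, provided the spectrum is regular on the scale $\epsilon^2$. In this regime successive energy readings have asymptotically independent, infinitely divisible increments. This proves, for this model, the Cauchy flight predicted by Allez and Bouchaud and its truncation by a finite switching time. For slow drives of constant and moderate amplitude, a smooth density of states, and durations $T$ with $T^4\ln^2N\ll N$, we derive a macroscopic kinetic equation. It contains both the Cauchy flight and Wilkinson's energy diffusion with its dissipative drift.
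\end{abstract}

\maketitle

The effect of a fixed random perturbation $\epsilon\bP$ on the eigenvectors of a large matrix $\bH_0$ is by now well understood. Each eigenvector spreads over about $N\epsilon^2$ unperturbed states, with a Cauchy profile \cite{ABfree,Benigni}. The problem of quantum dissipation asks for more. The perturbation now follows a schedule, the state obeys the Schr\"odinger equation, and one wants the law of the energy at later times. The propagator is a time-ordered exponential, not a function of any single matrix, so the usual resolvent estimates do not apply to it.

Two pictures have been put forward. Wilkinson argued that smooth driving makes the energy diffuse, and that this diffusion causes dissipation \cite{Wilkinson}. Allez and Bouchaud \cite{AB} computed, to second order in $\epsilon$, the fraction of a narrow band of eigenvectors that is displaced by more than $x$ in energy, and found it proportional to $\epsilon^2/x$. They inferred that abrupt driving makes the energy perform a Cauchy flight, and that a switching time $\tau$ cuts off the jumps at $\hbar/\tau$. Perturbation theory cannot settle this, since it breaks down once $\epsilon$ exceeds $N^{-1/2}$.

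We show that both pictures are instances of one law: the L\'evy exponent of the energy is proportional to the variogram of the drive. We prove it in two regimes. The first is weak driving, for durations that can reach the Heisenberg time $N$ up to logarithms (Theorems \ref{echo} and \ref{flight}). The second is slow driving at a fixed, moderate amplitude, for a smooth density of states and durations up to about $N^{1/4}$ (Theorem \ref{kinetic}). All three theorems concern a single initial eigenvector and a typical realization of the matrices. No randomness in time is needed.

The closest rigorous results that we know concern static perturbations \cite{Benigni,EHRR,EHK}, in the tradition of the weak coupling limit \cite{Spohn}, and Brownian driving, for which the eigenvectors follow a Markovian flow \cite{ABfree,BY}. The non-perturbative response to time-dependent drives has been studied by non-rigorous methods \cite{WA}. In particular, the damping exponent of Theorem \ref{echo} appears in diagrammatic and $\sigma$-model calculations for driven quantum dots \cite{VA}. The link between energy statistics and overlaps is also classical \cite{TLH}. Our contribution is a proof, uniform over protocols. It rests on a local law for the time-ordered propagator.

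Set $\hbar=1$, let $N\ge3$ and $T\ge1$, and consider
\begin{equation}
\bH_t=\bH_0+\sum_{a=1}^d\gamma_a(t)\bP_a,\qquad 0\le t\le T,\quad 1\le d\le\infty .
\end{equation}
The {\it protocol} $\gamma$ is deterministic and measurable, with Euclidean norm $|\gamma(t)|\le\epsilon\le1$. We put $\gamma(t)=0$ for $t<0$. We fix $K\ge1$ and $0<\theta\le1/2$, and make two assumptions.

(A) $\bH_0={\rm diag}(\lambda_1,\dots,\lambda_N)$ is real and deterministic. Its spectrum is compared with a probability density $\rho$ whose transform $\hat\rho(u)=\int e^{-iu\lambda}\rho(\lambda)d\lambda$ satisfies $\int_0^\infty(1+u)^\theta|\hat\rho(u)|du\le K$.

(B) The $\bP_a$ are real symmetric, with entries $w_{ajk}/\sqrt N$. The $w_{ajk}$, $j\le k$, are independent and centered, with variance $1$ for $j<k$. Each is a $K$-Lipschitz function of a standard Gaussian variable.

For GOE matrices $\bP_a$, taking $\bH_0$ diagonal is no restriction. Write $m(z)=\int(\lambda-z)^{-1}\rho(\lambda)d\lambda$ and $m_N(z)=N^{-1}\sum_j(\lambda_j-z)^{-1}$. Define the real number $\beta(E)$ by $m(E+i0)=-\beta(E)+i\pi\rho(E)$. Our errors involve
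\begin{equation}
L=1+\epsilon^2T,\qquad
\Delta=\sup_{\im z\ge1/T}|m_N(z)-m(z)|,\qquad
\kappa=\epsilon^2+\sup_{0\le u\le1}\int_0^T|\gamma(t)-\gamma(t-u)|^2dt .
\end{equation}
Thus $L$ is the duration in units of the golden rule lifetime, and $\kappa$ controls the power of the drive at frequencies comparable to the bandwidth. Integration by parts gives $\Delta\le\pi TD_N$, where $D_N$ is the Kolmogorov distance between the empirical spectral law and $\rho$. If $\bH_0$ has the spectrum of an independent GOE matrix, (A) holds for the semicircle with any $\theta<1/2$, and $D_N\le N^{-1+o(1)}$ with high probability \cite{EYY}. Unless stated otherwise, constants $C,c$ depend only on $K$ and $\theta$. Our central result is the following.

\begin{theorem}\label{echo}
Assume (A) and (B). Let $\phi$ be a deterministic unit eigenvector of $\bH_0$ with eigenvalue $E$. Let $\psi_t$ and $\tilde\psi_t$ solve the Schr\"odinger equation from $\phi$ under two protocols $\gamma$ and $\tilde\gamma$, with the same matrices $\bP_a$. Take for $\kappa$ the larger of its two values. Then for all $t\le T$,
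\begin{equation}\label{main}
\EE\left|\langle\tilde\psi_t|\psi_t\rangle-\exp\Big(-\int_0^t\big[\pi\rho(E)|\gamma-\tilde\gamma|^2+i\beta(E)(|\gamma|^2-|\tilde\gamma|^2)\big]dt'\Big)\right|\le C\mathcal E,
\end{equation}
where $\mathcal E=L^3\big(\sqrt{T/N}\,\ln N+\Delta+\kappa^{\theta/2}\big)$.
\end{theorem}

We prove this first, and then turn to the two driving regimes. Put
\begin{equation}
\zeta=L\sqrt{T/N}\,\ln N .
\end{equation}
We may assume $\zeta\le c$ and $\Delta\le1$, since otherwise (\ref{main}) is trivial. In particular $T\le N$. Three reductions are used throughout.

First, the diagonals of the $\bP_a$ may be set to zero. The state evolved without them is independent of them. By Duhamel's formula, they therefore change the state by at most $K\epsilon T/\sqrt N\le K\zeta$ in mean.

Second, Duhamel's formula shows that $\psi_t$ is an $\epsilon T\sqrt{2/N}$-Lipschitz function of the family $(w_{ajk})$. The Gaussian Poincar\'e inequality gives
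\begin{equation}\label{var}
{\rm Var}\,\langle\tilde\psi_t|\psi_t\rangle\le C\epsilon^2T^2/N\le C\zeta^2 ,
\end{equation}
so that only expectations need to be computed.

Third, it is enough to prove Proposition \ref{local} and Lemma \ref{ibp} below for finite $d$. Their constants do not depend on $d$. Both pass to $d=\infty$, because the propagators of the truncated sums converge uniformly, in probability.

\medskip
{\it A local law for the propagator.} Let $U(t,s)$ be the propagator of $\bH_t$. Let $\sG$ be the operator on $L^2([0,T];\mathbb C^N)$, and $\sg$ the operator on $L^2[0,T]$, with kernels
\begin{equation}
\sG(t,s)=i\,1_{s<t}\,U(t,s),\qquad \sg(t,s)=N^{-1}\Tr\sG(t,s).
\end{equation}
We shall control $\sg$ in operator norm. Following Howland \cite{Howland}, we treat time as a coordinate. We then run the Schur complement argument with operators in place of numbers; see \cite{FM} for a related use of this idea.

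Let $\Omega=i\,d/dt$ on $L^2[0,T]$, with boundary condition $f(0)=0$. Then $e^{iu\Omega}$ is the right shift by $u\ge0$. For $1/T\le\eta\le1$ put $Z_0=\Omega+i\eta$. The resolvent $G=(\bH_t-Z_0)^{-1}$ has kernel $e^{-\eta(t-s)}\sG(t,s)$. We regard it as an $N\times N$ matrix of operators $G_{jk}$ on $L^2[0,T]$, and put $g=N^{-1}\sum_jG_{jj}$. At $\eta=1/T$ we have $\sg=e^{t/T}ge^{-t/T}$, and this conjugation changes norms by at most a factor $e$.

Call $Z=Z_0+B$ {\it admissible} if $B$ is bounded and $\im B\ge0$. Then $\|e^{iuZ}\|\le e^{-\eta u}$. For real $\lambda$, the resolvent $M=(\lambda-Z)^{-1}$ obeys $\|M\|\le T$, $M^\dagger M\le T\im M$ and $MM^\dagger\le T\im M$. These follow from $\im\langle f,Zf\rangle\ge\eta\|f\|^2$ and its analogue for $-Z^\dagger$. The same inequalities hold for $G$, whence
\begin{equation}\label{ward}
\sum_{j,k}G_{jk}G_{jk}^\dagger\le NT\im g,\qquad \sum_{j,k}G_{jk}^\dagger G_{jk}\le NT\im g .
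\end{equation}
For admissible $Z$, define $m_N(Z)$ and $m(Z)$ by averaging $(\lambda-Z)^{-1}$ over $\lambda$. Then $m(Z)=i\int_0^\infty\hat\rho(u)e^{iuZ}du$. For admissible $Z,Z'$ we have
\begin{equation}\label{calc}
\begin{gathered}
\|m(Z)\|\le K,\qquad \|m_N(Z)-m(Z)\|\le\Delta,\\
\|m(Z)-m(Z')\|\le\int_0^\infty|\hat\rho(u)|\min\{2,u\|Z-Z'\|\}\,du .
\end{gathered}
\end{equation}
The last bound is Duhamel's formula. The second is von Neumann's inequality \cite{SzNF}, which after a Cayley transform reads $\|f(Z)\|\le\sup_{\im z\ge\eta}|f(z)|$ for rational $f$ bounded on that half-plane. It applies to $m_N-m$ through Riemann sums. Finally, set $\cS[B]=\sum_a\gamma_aB\gamma_a$, where $\gamma_a$ acts by multiplication. This map preserves positivity, and $\|\cS[B]\|\le\epsilon^2\|B\|$.

\begin{proposition}\label{local}
Assume (A), (B), zero diagonals, $\zeta\le c$ and $\Delta\le1$. With probability at least $1-N^{-5}$ one has, at $\eta=1/T$,
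\begin{equation}
\|g\|\le K+2,\qquad \big\|g-m(Z_0+\cS[g])\big\|\le C\zeta+\Delta .
\end{equation}
\end{proposition}

\begin{proof}
We use the noncommutative Khintchine inequalities. A finite family of Hilbert--Schmidt operators $B_\alpha$ has two {\it arrangements}: the block row and the block column. A family $B_{\alpha\alpha'}$ has four: the row, the column, and the square block matrices $[B_{\alpha\alpha'}]$ and $[B_{\alpha'\alpha}]$. Let $p\ge2$, and let $b_p$ be the largest Schatten $p$-norm of an arrangement. For independent $w_\alpha$ of unit variance as in (B),
\begin{equation}\label{khin}
\Big(\EE\Big\|\sum w_\alpha B_\alpha\Big\|_p^p\Big)^{1/p}\le C\sqrt p\,b_p,\qquad
\Big(\EE\Big\|\sum(w_\alpha w_{\alpha'}-1_{\alpha=\alpha'})B_{\alpha\alpha'}\Big\|_p^p\Big)^{1/p}\le Cp\,b_p .
\end{equation}
For independent standard Gaussians $\chi_\alpha,\chi'_{\alpha'}$ and the sums $\sum\chi_\alpha B_\alpha$ and $\sum\chi_\alpha\chi'_{\alpha'}B_{\alpha\alpha'}$, these are Lust-Piquard's inequality and its iterate \cite{Pisier}. The general case reduces to this one by decoupling, symmetrization and comparison of tails \cite{LT}. The comparison replaces $w_\alpha$ by $C\chi_\alpha$ and $w_\alpha^2-1$ by $C\chi_\alpha\chi'_\alpha$. The diagonal part of the decoupled sum is controlled by the whole sum, being its average over simultaneous sign changes of $\chi_\alpha$ and $\chi'_\alpha$.

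Suppose that all arrangements have operator norm at most $b$ and Hilbert--Schmidt norm at most $b\sqrt N$. Then $b_p\le bN^{1/p}$. Taking $p=10\ln N$, the two sums in (\ref{khin}) have operator norms at most $Cb\sqrt{\ln N}$ and $Cb\ln N$, each with probability at least $1-N^{-10}$.

Write $X_{jk}=N^{-1/2}\sum_aw_{ajk}\gamma_a$. Let $G^{(j)}$ be the resolvent with row and column $j$ removed, and put $g^{(j)}=N^{-1}\sum_{k\ne j}G^{(j)}_{kk}$. Schur's formulas read
\begin{gather}
G_{jj}=(\lambda_j-Z_0-\Sigma_j)^{-1},\qquad \Sigma_j=\sum_{k,l\ne j}X_{jk}G^{(j)}_{kl}X_{lj},\\
N(g-g^{(j)})=G_{jj}+\sum_{k\ne j}Y_kG_{jj}Y'_k,\qquad Y_k=\sum_{l\ne j}G^{(j)}_{kl}X_{lj},\quad Y'_k=\sum_{l\ne j}X_{jl}G^{(j)}_{lk}.\label{minor}
\end{gather}
Condition on $G^{(j)}$, and put $y_j=1+\|g^{(j)}\|$ and $y=1+\|g\|$.

The operator $N(\Sigma_j-\cS[g^{(j)}])$ is a quadratic sum as in (\ref{khin}), with coefficients $\gamma_aG^{(j)}_{kl}\gamma_{a'}$ indexed by $(a,k)$ and $(a',l)$. By (\ref{ward}) for the minor, its row and column have norm at most $b=\epsilon^2\sqrt{NTy_j}$. Its square arrangements are integral operators whose kernel is the matrix $\gamma(t)\gamma(s)^{\sf T}\otimes G^{(j)}(t,s)$ or its transpose. That matrix has norm at most $\epsilon^2$, so these operators have norm at most $\epsilon^2T\le b$. All Hilbert--Schmidt norms are at most $\epsilon^2T\sqrt N\le b\sqrt N$. Hence, with probability at least $1-N^{-10}$,
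\begin{equation}\label{e1}
T\|\Sigma_j-\cS[g^{(j)}]\|\le C\zeta\sqrt{y_j}.
\end{equation}

The block row $\sqrt N\,(Y_k)_k$ is a linear sum as in (\ref{khin}). Its coefficients are the rows $(G^{(j)}_{kl}\gamma_a)_k$, indexed by $(a,l)$. One arrangement has norm at most $\epsilon\sqrt{NTy_j}$, by (\ref{ward}). The other has kernel $\gamma(s)\otimes G^{(j)}(t,s)^{\sf T}$, and so has norm at most $\epsilon T$. The Hilbert--Schmidt norms are at most $\epsilon T\sqrt N$. Thus the row $(Y_k)_k$ has squared norm at most $CLy_j\ln N$, with probability at least $1-N^{-10}$. The same holds for the column $(Y'_k)_k$. Equation (\ref{minor}) then gives
\begin{equation}\label{e2}
\|g-g^{(j)}\|\le CL\,(T/N)\,y_j\ln N\le C\zeta^2y_j/L .
\end{equation}

For small $c$, (\ref{e2}) implies $y_j\le2y$. Together with (\ref{e1}) it gives $T\|\Sigma_j-\cS[g]\|\le C\zeta y$. Take $Z=Z_0+\cS[g]$, which is admissible, and $M_j=(\lambda_j-Z)^{-1}$. The resolvent identity gives
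\[
g-m_N(Z)=N^{-1}\sum_jG_{jj}(\Sigma_j-\cS[g])M_j .
\]
We bound this by the operator Cauchy--Schwarz inequality, using (\ref{ward}) and $\sum_jM_j^\dagger M_j\le NT\im m_N(Z)$. Since $\|m_N(Z)\|\le K+1$ by (\ref{calc}), we obtain
\begin{equation}\label{e3}
\|g-m_N(Z)\|\le T\max_j\|\Sigma_j-\cS[g]\|\,\sqrt{\|g\|\,\|m_N(Z)\|}\le C\zeta y^{3/2}.
\end{equation}

With probability at least $1-N^{-5}$, (\ref{e3}) holds simultaneously on a grid of values of $\eta$ running from $1$ down to $1/T$, with at most $T^2+1$ points and mesh at most $T^{-2}$. At $\eta=1$ we have $\|g\|\le1$. Each step changes $g$ by at most $1$ in norm, because $\|\partial_\eta G\|\le T^2$. For small $c$, (\ref{e3}) improves $\|g\|\le K+3$ to $\|g\|\le K+2$. By induction the latter bound holds at $\eta=1/T$. Then (\ref{e3}) and (\ref{calc}) finish the proof.
\end{proof}

Since $\|\sg\|\le T$ always, we also have $\EE\|\sg\|\le C$.

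\medskip
{\it The overlap of two driven states.} Fix $t\le T$. Put $F(t)=\langle\tilde\psi_t|\psi_t\rangle$ and $\delta=(\gamma-\tilde\gamma)1_{[0,t]}$. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ in time. The symbol $\gamma\psi$ denotes the function $t'\mapsto\gamma(t')\otimes\psi_{t'}$, on which $\sg$ acts componentwise. Note that $\|\gamma\psi\|\le\sqrt L$ and $\|\delta\psi\|=\|\delta\|\le2\sqrt L$.

\begin{lemma}\label{ibp}
Under the assumptions of Proposition \ref{local},
\begin{equation}\label{ident}
\Big|\EE F(t)-1-i\,\EE\big[\langle\delta\tilde\psi,\sg(\gamma\psi)\rangle+\langle\tilde\sg(\tilde\gamma\tilde\psi),\delta\psi\rangle\big]\Big|\le C\zeta\|\delta\| .
\end{equation}
\end{lemma}

\begin{proof}
For an entry $w=\varphi(\chi)$ of unit variance, with $\chi$ Gaussian and $\varphi$ Lipschitz, and for smooth $f$ with bounded derivatives,
\begin{equation}\label{stein}
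|\EE\,wf(w)-\EE f'(w)|\le C\,\EE|f''(w)| .
\end{equation}
Indeed, for centered $h$ let $h^\sharp(x)=e^{x^2/2}\int_x^\infty h(x')e^{-x'^2/2}dx'$. Then $\EE\,h(\chi)k(\chi)=\EE\,h^\sharp(\chi)k'(\chi)$, and $\|h^\sharp\|_\infty\le2\min(\|h\|_\infty,\|h'\|_\infty)$ \cite{CGS}. Apply this first to $h=\varphi$, and then to the bounded centered function $h=\varphi^\sharp\varphi'-1$.

For $j<k$ let $J=e_je_k^{\sf T}+e_ke_j^{\sf T}$, and let $\partial$ denote $\partial/\partial w_{ajk}$. The Schr\"odinger equation gives
\[
F(t)-1=-\frac i{\sqrt N}\sum_{a,\,j<k}w_{ajk}f_{ajk},\qquad f_{ajk}=\langle\tilde\psi,\delta_aJ\psi\rangle,\qquad \partial\psi=-\frac1{\sqrt N}\sG\gamma_aJ\psi .
\]
Apply (\ref{stein}) to each term. The first derivatives contribute
\[
\frac iN\sum_{a,\,j<k}\EE\big[\langle\tilde\psi,\delta_aJ\sG\gamma_aJ\psi\rangle+\langle\tilde\sG\tilde\gamma_aJ\tilde\psi,\delta_aJ\psi\rangle\big].
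\]
For any matrix $A$ one has $\sum_{j<k}JAJ=(\Tr A)I+A^{\sf T}-2\,{\rm diag}A$. With $A$ a propagator, the trace produces the main term of (\ref{ident}). The other two matrices have total norm at most $3$. They contribute at most $C\epsilon T^{3/2}\|\delta\|/N\le C\zeta\|\delta\|$.

To bound the remainder, note that $2\im\sg$ has kernel $N^{-1}\Tr U(s',s)$ on the whole square $[0,T]^2$. For a scalar function $h$, this gives $\|\int_0^{t'}U(t',s)h(s)ds\|_{\rm HS}^2\le2N\|\sg\|\|h\|^2$. Summing over the components of a vector function $h$, we find for every $t'$
\begin{equation}\label{ward2}
\sum_{j<k}|(\sG Jh)(t')|^2\le4N\|\sg\|\,\|h\|^2 ,
\end{equation}
and likewise for $\sG^\dagger$. Now
\[
\frac N2\partial^2f_{ajk}=\langle\sG^\dagger J\delta_a\tilde\psi,\gamma_aJ\,\sG J\gamma_a\psi\rangle
+\langle\tilde\sG J\tilde\gamma_a\tilde\psi,\delta_aJ\,\sG J\gamma_a\psi\rangle
+\langle\tilde\sG J\tilde\gamma_a\tilde\psi,\tilde\gamma_aJ\,\tilde\sG^\dagger J\delta_a\psi\rangle .
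\]
At each time, bound the middle factors $\gamma_aJ$, $\delta_aJ$, $\tilde\gamma_aJ$ by $\epsilon$, $|\delta(t')|$, $\epsilon$. Apply Cauchy--Schwarz in $(a,j,k)$, use (\ref{ward2}), and integrate in time. This gives
\[
\sum_{a,\,j<k}|\partial^2f_{ajk}|\le CL\sqrt T\,\|\delta\|\,(\|\sg\|+\|\tilde\sg\|).
\]
After division by $\sqrt N$, the expectation is at most $C\zeta\|\delta\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{echo}]
Let $\sg_0$ be convolution with $i\hat\rho(u)1_{u>0}$. Proposition \ref{local} and (\ref{calc}) with $Z'=Z_0$ give
\begin{equation}\label{g0}
\EE\|\sg-\sg_0\|\le C(\zeta+\Delta+\epsilon^{2\theta}).
\end{equation}
We next show that $\sg_0$ acts on $\gamma\psi$ almost as the number $m_E=m(E+i0)=i\int_0^\infty\hat\rho(u)e^{iuE}du$.

Let $\gamma^u=\gamma(\cdot-u)$. Since $\phi$ is an eigenvector, this protocol produces the state $\psi^u_t=e^{-iuE}\psi_{t-u}$ for $t\ge u$. Therefore
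\[
(\sg_0-m_E)(\gamma\psi)=i\int_0^\infty\hat\rho(u)e^{iuE}\,(\gamma^u\psi^u-\gamma\psi)\,du .
\]
The triangle inequality gives $\|\gamma-\gamma^u\|\le(1+u)\sqrt\kappa$. Put $x=(1+u)\sqrt{L\kappa}$. Lemma \ref{ibp} for the pair $\gamma,\gamma^u$, together with $\EE\|\sg\|\le C$ for both protocols, shows that
\[
\EE|\psi_t-\psi^u_t|^2=2\re\big(1-\EE\langle\psi^u_t|\psi_t\rangle\big)\le Cx .
\]
Hence $\EE\|\gamma^u\psi^u-\gamma\psi\|\le C\sqrt L\min(1,\sqrt x)\le C\sqrt L\,x^\theta$. By (A),
\begin{equation}\label{mE}
\EE\|(\sg_0-m_E)(\gamma\psi)\|\le C\sqrt L\,(L\kappa)^{\theta/2}.
\end{equation}

Insert (\ref{g0}) and (\ref{mE}), for both protocols, into (\ref{ident}). The expression $-i(\gamma-\tilde\gamma)\cdot(m_E\gamma+\overline{m_E}\tilde\gamma)$ is exactly the integrand $b$ in (\ref{main}). Thus
\[
\EE F(t)=1-\int_0^tb\,\EE F\,dt'+R(t),\qquad \sup_{t\le T}|R(t)|\le CL\big(\zeta+\Delta+(L\kappa)^{\theta/2}\big).
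\]
The solution is $\EE F(t)=e^{-\int_0^tb}+R(t)-\int_0^tb(s)R(s)e^{-\int_s^tb}ds$. Since $\re b\ge0$ and $\int_0^T|b|\le CL$, it differs from $e^{-\int_0^tb}$ by at most $C\mathcal E$. The variance bound (\ref{var}) completes the proof.
\end{proof}

\medskip
{\it L\'evy flights under weak driving.} A flight is a statement about successive values of the energy, so we must say how these are read. Fix $n$. Take times $0=t_0<\dots<t_n$ and a protocol on $[0,t_n]$ with $\gamma(0)=0$. At each $t_k$, $k\ge1$, the drive is halted for a time $\Theta$ while the energy is measured with resolution $r$. The outcome $y_k$ acts on the state through
\[
{\bf M}_k(y_k)=(2\pi r^2)^{-1/4}\exp\Big(-i\Theta\bH_{t_k}-\frac{(y_k-\bH_{t_k})^2}{4r^2}\Big).
\]
The joint density of the outcomes is the squared norm of the final vector. With $y_0=E$, we subtract the reversible level shift and define
\[
W_k=y_k-y_{k-1}-\beta(E)\big(|\gamma(t_k)|^2-|\gamma(t_{k-1})|^2\big).
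\]

Let $\gamma^{[k]}$ be $\gamma$ on $[t_{k-1},t_k]$, continued to the whole line by its endpoint values. Its integrated variogram is $\Psi_k(\xi)=\int|\gamma^{[k]}(t+\xi)-\gamma^{[k]}(t)|^2dt$. Now $\gamma^{[k]}$ is a step plus a bounded function of compact support, so its Fourier transform is a function away from $\omega=0$. Plancherel's theorem gives
\begin{equation}\label{LK}
\pi\rho(E)\Psi_k(\xi)=\int(1-\cos\omega\xi)\,\nu_k(d\omega),\qquad \nu_k(d\omega)=\rho(E)\,|\hat\gamma^{[k]}(\omega)|^2d\omega .
\end{equation}
This is a L\'evy--Khintchine exponent. Its L\'evy measure $\nu_k$ is the transition probability of first order perturbation theory.

\begin{theorem}\label{flight}
Assume (A) and (B), and let $N\to\infty$ with $n,K,\theta$ fixed. Let $\sigma$ be an energy scale with $r/\sigma\to0$ and $r\Theta\to\infty$. Suppose that $\mathcal E\to0$, where $T=t_n+2(n+1)\Theta\ge1$ and the integral defining $\kappa$ is taken over $[0,t_n]$. Then for all fixed real $\xi_1,\dots,\xi_n$,
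\[
\Big\langle e^{-i\sum_k\xi_kW_k/\sigma}\Big\rangle-\prod_{k=1}^n e^{-\pi\rho(E)\Psi_k(\xi_k/\sigma)}\longrightarrow0
\]
in probability. The bracket averages over the measurement outcomes only.
\end{theorem}

\begin{proof}
Put $\xi_0=\xi_{n+1}=0$ and $q_k=(\xi_k-\xi_{k+1})/\sigma$. Then $\sum_{k\ge1}\xi_k(y_k-y_{k-1})/\sigma=\sum_{k\ge0}q_ky_k$, and $\sum_{k\ge0}q_k=0$. A Gaussian integral in the eigenbasis of $\bH_{t_k}$ shows that, for any matrix $\varrho$,
\[
\int e^{-iqy}\,{\bf M}_k(y)\varrho\,{\bf M}_k(y)^\dagger dy=e^{-r^2q^2/2}\,\EE_u\big[e^{-i(u+q/2)\bH_{t_k}}\varrho\,e^{i(u-q/2)\bH_{t_k}}\big],
\]
where $u$ is Gaussian with mean $\Theta$ and variance $1/(4r^2)$.

Take independent copies $u_1,\dots,u_n$ of $u$, and set $u_0=\Theta$. Since $rq_k\to0$, the average $\langle e^{-i\sum q_ky_k}\rangle$ equals, up to $o(1)$, the $u$-average of an overlap. The ket is driven by $\gamma$ with pauses $u_k+q_k/2$ inserted at the times $t_k$, $0\le k\le n$. The bra is driven by $\gamma$ with pauses $u_k-q_k/2$.

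With probability tending to one, all $u_k$ lie in $[\Theta/2,3\Theta/2]$, while $q_k=o(\Theta)$. All pauses are then positive. The two protocols have the same duration, which is at most $T$, and the pauses increase $\kappa$ by at most $Cn\epsilon^2$. Theorem \ref{echo} therefore applies, uniformly in $u$.

The $k$th segments of the two protocols are shifted against each other by $\xi_k/\sigma$, and the long pauses keep different segments apart. So the squared $L^2$ distance between the protocols is $\sum_k\Psi_k(\xi_k/\sigma)$. The difference of their squared $L^2$ norms is $\sum_kq_k|\gamma(t_k)|^2$. The resulting phase is exactly the shift subtracted in $W_k$.
\end{proof}

Let us work out some cases. Assume $\epsilon\to0$ and $\epsilon^2\gg D_N+N^{-1}\ln^2N$, and let $\rho(E)$ tend to a limit $\rho_*>0$. Take $\gamma(t)=\epsilon x(\epsilon^2t)$, where $x$ is any fixed measurable function on a bounded interval, with $|x|\le1$ and $x(0)=0$. Read the energy at fixed values of $\epsilon^2t$. Then $\kappa\to0$, by continuity of translations in $L^2$. Theorem \ref{flight} applies with $\sigma=\epsilon^2$ and $r=\epsilon/\sqrt\Theta$, if $\epsilon^2\Theta\to\infty$ slowly enough. For an evenly spread spectrum, the lower limit on $\epsilon^2$ is the level spacing up to logarithms.

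(a) {\it Abrupt changes.} A jump of size $\epsilon$ between two readings has $\Psi(\xi)=\epsilon^2|\xi|$, so the increment is asymptotically Cauchy with width $\pi\rho_*\epsilon^2$. The L\'evy measure $\rho(E)\epsilon^2d\omega/\omega^2$ has the tail found perturbatively in \cite{AB}. Successive increments are asymptotically independent, even if one and the same matrix is switched on and off. This is the predicted Cauchy flight.

(b) {\it Finite switching time.} For a linear ramp of height $\epsilon$ and duration $\tau$ of order $\epsilon^{-2}$,
\begin{equation}
\nu(d\omega)=\frac{\rho(E)\epsilon^2}{\omega^2}\Big(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\Big)^2d\omega,\qquad
\Psi(\xi)=\epsilon^2\begin{cases}\xi^2/\tau-|\xi|^3/(3\tau^2),&|\xi|\le\tau,\\ |\xi|-\tau/3,&|\xi|\ge\tau.\end{cases}
\end{equation}
The jumps are thus cut off at $1/\tau$, as predicted. The corresponding infinitely divisible law has the finite variance $2\pi\rho(E)\epsilon^2/\tau$.

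(c) {\it Self-similar drives.} For $0<\alpha\le2$ take a curve in $\ell^2$ with $\gamma(0)=0$ and $|\gamma(t)-\gamma(t')|^2=\epsilon^2|(t-t')/t_*|^\alpha$ on $[0,t_*]$. With GOE matrices this is a fractional Brownian drive. Put $\ell=\epsilon^2t_*$, and choose $t_k=s_kt_*$, $\Theta=t_*$, $\sigma=\ell^{1/\alpha}/t_*$ and $r=\sqrt{\sigma/t_*}$. Then $\kappa\le C\ell\,t_*^{-\min(\alpha,1)}$, so $\mathcal E\to0$ if $\ell\to\infty$ slowly enough. Moreover $\Psi_k(\xi/\sigma)\to(s_k-s_{k-1})|\xi|^\alpha$. The rescaled increments converge to those of a symmetric $\alpha$-stable process. The case $\alpha=2$ is a drive at constant speed, and gives Wilkinson's diffusion.

(d) {\it All symmetric L\'evy processes.} Take $d=1$ and $x(s)=R^{-1/2}\sum_jb_j\sin\omega_js$ on $[0,R]$, a finite sum with distinct positive frequencies. Read the energy at $\epsilon^2t_k=s_kR$. As $R\to\infty$,
\[
\Psi_k(\xi/\epsilon^2)\to(s_k-s_{k-1})\sum_jb_j^2(1-\cos\omega_j\xi).
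\]
Every symmetric L\'evy exponent is a locally uniform limit of such sums. By a diagonal argument, every symmetric L\'evy process arises in finite-dimensional distributions, from deterministic protocols and a single matrix $\bP_1$.

\medskip
{\it Dissipation under slow driving.} In the previous regime the energy moves too little to feel the slope of the density of states. We now keep $\epsilon$ fixed and let the drive act until the energy has moved by an amount of order one. The relevant density is then $\rho_\epsilon$, the limiting density of states of $\bH_0+\epsilon\bP_1$. Its Stieltjes transform solves Pastur's equation $m_\epsilon(z)=m(z+\epsilon^2m_\epsilon(z))$ \cite{Pastur}.

We consider protocols such that, for $t,t'\in[0,T]$ and all fixed $u\ge0$ and $s\in(0,1]$,
\begin{equation}\label{slow}
|\gamma(t)|=\epsilon,\qquad T|\gamma(t)-\gamma(t')|^2\le K(1+|t-t'|^2),\qquad \int_u^{sT}|\gamma(t)-\gamma(t-u)|^2dt\to s\,v(u).
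\end{equation}
Here $v(u)=au^2+2\int(1-\cos\omega u)\,\nu(d\omega)$, with $a\ge0$ and $\nu$ a symmetric L\'evy measure. Every such $v$ occurs: take $\gamma(t)\cdot\gamma(t')=\epsilon^2\exp[-v(t-t')/(2\epsilon^2T)]$, which is a positive definite kernel. Let $\mathcal A$ be the Fourier multiplier with symbol $-\pi v$.

\begin{theorem}\label{kinetic}
Assume (A) and (B), with a fixed density $\rho$ in the Schwartz class. Fix $\epsilon\in(0,1]$ with $\epsilon^2\int_0^\infty u|\hat\rho(u)|du<1$. Suppose that $T\to\infty$, $T^4\ln^2N/N\to0$, $\sqrt T\Delta\to0$ and $E\to E_0$, and that (\ref{slow}) holds. Then for each $s\in[0,1]$ the spectral measure of $\bH_{sT}$ in the state $\psi_{sT}$ converges weakly, in probability, to $p_s$. Here $(p_s)$ is the unique family of probability measures that solves
\begin{equation}\label{kin}
\partial_sp=\rho_\epsilon\,\mathcal Ap-p\,\mathcal A\rho_\epsilon
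\end{equation}
in the Fourier form (\ref{fourier}), and whose initial value has Stieltjes transform $(E_0-z-\epsilon^2m_\epsilon(z))^{-1}$. At $s=0$ the Hamiltonian is understood to include the drive $\gamma(0)$.
\end{theorem}

For the standard Gaussian density of states, any $\epsilon<1$ is allowed. When $a=0$, Eq. (\ref{kin}) describes jumps from $E$ to $E+\omega$ at rate $2\pi\rho_\epsilon(E+\omega)\nu(d\omega)$. For $v=|u|$ this rate is $\rho_\epsilon(E')dE'/(E-E')^2$, the kernel that appears in \cite{AB}. For $v=au^2$, which is realized by rotating slowly between two matrices, the equation becomes
\[
\partial_sp=\pi a\,\partial_E\big[\rho_\epsilon^2\,\partial_E(p/\rho_\epsilon)\big].
\]
This is diffusion with coefficient $\pi a\rho_\epsilon$ and dissipative drift $2\pi a\rho_\epsilon'$, as in \cite{Wilkinson}.

\begin{proof}
Constants may now depend on $\rho$ and $\epsilon$. Put $K_1=\int_0^\infty u|\hat\rho(u)|du$. The hypotheses give $\sqrt T(\zeta+\Delta)\to0$.

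{\it Step 1: the propagator.} In the upper half-plane $|m'|\le K_1$, and $m$ and all its derivatives are $O(1/(1+|z|))$. Since $\epsilon^2K_1<1$, differentiating Pastur's equation gives the same decay for $m_\epsilon$ and its derivatives. So all derivatives of $\rho_\epsilon$ lie in $L^2$, and $\int(1+|u|)^k|\hat\rho_\epsilon(u)|du<\infty$ for every $k$.

Let $g_\epsilon=m_\epsilon(Z_0)$, so that $\im g_\epsilon\ge0$. Causal convolution operators multiply as their Laplace transforms do, hence $g_\epsilon=m(Z_0+\epsilon^2g_\epsilon)$. The operator $\cS[g_\epsilon]-\epsilon^2g_\epsilon$ has kernel $-\frac12|\gamma(t)-\gamma(t')|^2g_\epsilon(t,t')$. By (\ref{slow}), its norm is at most $C/T$. On the event of Proposition \ref{local}, (\ref{calc}) therefore gives
\[
\|g-g_\epsilon\|\le C\zeta+\Delta+\epsilon^2K_1\|g-g_\epsilon\|+C/T .
\]
Thus $\sg$ differs from convolution with $i\hat\rho_\epsilon(u)1_{u>0}$ by $o(T^{-1/2})$ in mean operator norm.

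{\it Step 2: the limit equation.} Put $\varphi_N(s,\xi)=\EE\langle\psi_{sT}|e^{-i\xi\bH_{sT}}|\psi_{sT}\rangle$. The standard norm bound for sub-Gaussian Wigner matrices gives $\EE\|\bH_t-\bH_{t'}\|\le C|\gamma(t)-\gamma(t')|$. By Duhamel's formula and (\ref{slow}), for fixed $u,u'\ge0$ and uniformly in $t\ge\max(u,u')$,
\begin{equation}\label{twotime}
\EE\langle\psi_{t-u'}|\psi_{t-u}\rangle=\varphi_N(t/T,u'-u)+o(1).
\end{equation}
In the same way $\EE\langle\psi_0|\psi_\xi\rangle=\varphi_N(0,\xi)+o(1)$.

Fix $\xi\ge0$ and take $\tilde\gamma=\gamma(\cdot-\xi)$. Then $\|\delta\|=O(1)$, and $\tilde\sg(\tilde\gamma\tilde\psi)$ is $e^{-i\xi E}$ times a shift of $\sg(\gamma\psi)$. Since $\|\gamma\psi\|\le\sqrt T$, Step 1 lets us replace $\sg$ by the convolution in both terms of (\ref{ident}), at a cost $o(1)$. Subtract the resulting identities at times $sT$ and $\xi$. Uniformly in $s\ge\xi/T$, we obtain
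\begin{align}
\varphi_N(s,\xi)-\varphi_N(0,\xi)=o(1)-\int_\xi^{sT}\!dt\int_0^\infty\!du\,\Big[&\hat\rho_\epsilon(u)\,\delta(t)\cdot\gamma(t-u)\,\EE\langle\psi_{t-\xi}|\psi_{t-u}\rangle\nonumber\\
&-\hat\rho_\epsilon(-u)\,\delta(t)\cdot\gamma(t-\xi-u)\,\EE\langle\psi_{t-\xi-u}|\psi_t\rangle\Big].\label{KB}
\end{align}
Terms with a negative time argument vanish. For $t'\ge0$, the constancy of $|\gamma|$ gives
\[
2\,\delta(t)\cdot\gamma(t')=|\gamma(t-\xi)-\gamma(t')|^2-|\gamma(t)-\gamma(t')|^2 .
\]
Both scalar products in (\ref{KB}) are therefore $O((1+u^2)/T)$. In particular $\varphi_N(\cdot,\xi)$ is Lipschitz up to a uniform $o(1)$. By conjugation this also holds for $\xi<0$.

Multiply the two scalar products by $T$ and regard them as functions of $t/T$. By (\ref{slow}), they converge weakly-$*$ in $L^\infty$ to $\frac12[v(\xi-u)-v(u)]$ and $\frac12[v(u)-v(\xi+u)]$. Use (\ref{twotime}), the approximate Lipschitz property, and dominated convergence in $u$. We find that $\varphi_N$ satisfies, up to $o(1)$ for each real $\xi$,
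\begin{equation}\label{fourier}
\varphi(s,\xi)=\varphi(0,\xi)+\frac12\int_0^sds'\int_{\mathbb R}du\,\hat\rho_\epsilon(u)\,[v(u)-v(\xi-u)]\,\varphi(s',\xi-u).
\end{equation}
This is the Fourier transform of (\ref{kin}).

The initial value $\varphi_N(0,\xi)$ tends to $\hat p_0(\xi)$. This is the classical Schur complement formula for a diagonal resolvent entry of a deformed Wigner matrix \cite{Pastur}. Hence
\[
\limsup_N|1-\varphi_N(s,\xi)|\le|1-\hat p_0(\xi)|+\tfrac12\int|\hat\rho_\epsilon(u)|\,|v(u)-v(\xi-u)|\,du .
\]
The right side tends to $0$ with $\xi$, so the mean spectral measures are tight. From any subsequence, extract one along which they converge at rational $s$. By the approximate Lipschitz property they then converge for all $s$, to probability measures whose transforms solve (\ref{fourier}).

{\it Step 3: uniqueness.} Let $\varphi$ be the difference of two bounded solutions with the same initial value, and put $\Phi=(1+v)\varphi$. Then
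\[
2\partial_s\varphi=[(1+v)\hat\rho_\epsilon]*\varphi-\hat\rho_\epsilon*\Phi .
\]
Let $\langle\xi\rangle=(1+\xi^2)^{1/2}$, $k(\xi)=\langle\xi\rangle^{-3}$ and $I(s)=\int k^2(1+v)|\varphi|^2d\xi$. Since $1+v\le C\langle\xi\rangle^2$, we have $k\Phi\in L^2$, and
\[
I'=\re\int k^2\,\overline\Phi\;\big([(1+v)\hat\rho_\epsilon]*\varphi\big)\,d\xi-\iint\frac{k(\xi)^2+k(\xi')^2}2\,\overline{\Phi(\xi)}\,\hat\rho_\epsilon(\xi-\xi')\,\Phi(\xi')\,d\xi\,d\xi' .
\]
The function $\sqrt v$ is subadditive. So the ratio of the values of $k\sqrt{1+v}$ at $\xi$ and $\xi'$ is at most $C\langle\xi-\xi'\rangle^4$. By Young's inequality, the first term is at most $CI$.

In the second term, write the fraction as $k(\xi)k(\xi')+\frac12(k(\xi)-k(\xi'))^2$. The first part contributes a nonpositive amount to $I'$, because $\rho_\epsilon\ge0$. For the second part use
\[
(k(\xi)-k(\xi'))^2\le C\langle\xi-\xi'\rangle^{10}\,\frac{k(\xi)k(\xi')}{\langle\xi\rangle\langle\xi'\rangle},\qquad \frac{|\Phi|}{\langle\xi\rangle}\le C\sqrt{1+v}\,|\varphi| .
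\]
Young's inequality again bounds it by $CI$. Thus $I'\le CI$ and $I(0)=0$, so $\varphi=0$.

It follows that $\varphi_N(s,\xi)\to\hat p_s(\xi)$ along the whole sequence. As in (\ref{var}), the variance of $\langle\psi_{sT}|e^{-i\xi\bH_{sT}}|\psi_{sT}\rangle$ is at most $C(T+|\xi|)^2/N$, which tends to zero. This gives convergence in probability.
\end{proof}

To sum up, in both regimes the variogram of the drive determines how the energy spreads. The Cauchy flight and ordinary diffusion correspond to a linear and a quadratic variogram. Some limitations remain. The powers of $L$ in Theorem \ref{echo} have not been optimized, and assumption (B) excludes discrete entries. Theorem \ref{kinetic} excludes densities with square root edges, such as the semicircle. Finally, our estimates stop at the Heisenberg time, beyond which individual avoided crossings and localization effects are expected to matter \cite{Wilkinson,VA}.

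\end{document}
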